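# Composite goodness-of-fit test with the Kernel Stein Discrepancy for a single dependent sample and a bootstrap for degenerate $U$-statistics without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper calibrates the composite Kernel Stein Discrepancy test when the data are one realization of a random field with pair interactions. No mixing, translation invariance or high-temperature condition is imposed. The result covers critical points, coexisting phases, dense spin glasses, and data from a Gibbs sampler that has not mixed. The statistic is approximated by a weighted sum of $\chi^2$-variables whose weights are random and can be computed by deleting one site at a time. The resulting test never samples from the model, has a uniformly polynomially small level error, and detects departures of the potentials at rate $n^{-1/2}$. It is derived from a general bootstrap theorem for degenerate $U$-statistics with estimated parameters, in which operator norm bounds replace independence.

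## 1 Introduction

Many statistical models specify a density only up to a constant. The Kernel Stein Discrepancy (KSD) of Liu et al. (2016) and Chwialkowski et al. (2016) compares such a model with data without evaluating that constant. Models usually have unknown parameters, so for data with law $Q$ one tests
$$H_0^C:\ Q\in\{P_\theta\}_{\theta\in\Theta}\qquad\text{against}\qquad H_1^C:\ Q\notin\{P_\theta\}_{\theta\in\Theta}.$$
Key et al. (2025) proposed a KSD test for this problem. Baier, Brück and Reimoser (2025) treated its statistic as a degenerate $U$-statistic with an estimated parameter and developed a bootstrap for such statistics. Huang and Niu (2025) gave a multiplier bootstrap that avoids refitting. All three assume independent observations.

Normalizing constants are most troublesome when this assumption fails. In spatial statistics, network analysis and statistical physics, one observes a single vector $X=(X_1,\dots,X_n)$ with a density such as
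$$p_v(x)\ \propto\ \exp\Big(\sum_i u(x_i)+\sum_{i<j}A_{ij}w(x_i,x_j)\Big)\prod_i\nu(x_i),\qquad v=(u,w).\tag{1}$$
Here $\nu$ is a reference density and $A$ is a known interaction matrix. The question is whether the potentials $v$ belong to a parametric family. At low temperature, correlations need not decay, averages need not have deterministic limits, and Markov chain samplers can need exponential time. The dependent wild bootstrap (Leucht and Neumann, 2013) assumes weak dependence, and Monte Carlo calibration (Xu and Reinert, 2021) needs draws from the model. The method of Besag and Clifford (1989) avoids mixing, but it requires a null law that is free of unknown parameters, possibly after conditioning.

The closest earlier results concern finite-dimensional, conditionally centred sums. For lattice fields, Guyon and Künsch (1992) and Comets and Janžura (1998) proved central limit theorems that survive phase transitions. Coeurjolly and Lavancier (2013) built goodness-of-fit tests for stationary Gibbs point processes on this principle. Deb (2025) obtained Gaussian scale mixtures for dense fields under bounds on sums of absolute influences. Such bounds exclude spin glass couplings $A_{ij}=\pm n^{-1/2}$, whose absolute row sums are of order $\sqrt n$. For those couplings, Chatterjee (2007) showed that a bounded operator norm permits $\sqrt n$-consistent estimation, without giving a limit law.

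We show that an operator norm bound is also enough to calibrate an infinite-dimensional degenerate statistic with an estimated parameter (Theorem 3). For model (1) we then prove consistency of the estimator and non-degeneracy of the approximating law, so that neither has to be assumed. The outcome is a composite KSD test with asymptotically exact level at every temperature (Theorem 1), which is consistent against a nonparametric class of potentials (Theorem 2). To our knowledge, no such test was available for dense spin glasses.

Section 2 adapts the KSD to random fields, and Section 3 states the main results. Section 4 contains the general bootstrap, and Section 5 gives examples. The proofs are in the Appendix.

## 2 The KSD

Let $\mathcal X$ be $\mathbb R^d$ or the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $\nu$ be a positive $C^1$ probability density on $\mathcal X$. Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi(y)=k(y,\cdot)$.

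Fix a closed subspace $\mathcal H_0\subset\mathcal H$ that contains no non-zero constant. The potentials $v=(u,w)$, with $u\in\mathcal H_0$ and symmetric $w\in\mathcal H_0\otimes\mathcal H_0$, form a Hilbert space $\mathcal V$. We also regard $w$ as an operator on $\mathcal H$. Define the local fields and their weights by
$$m_i=\sum_jA_{ij}\Phi(X_j),\qquad \bar m_i=(1,m_i),\qquad \omega_i=(1+\|m_i\|^2)^{-1}.$$
Under (1), the density of $X_i$ given the other sites $X_{-i}$ is
$$p_v(y\mid m_i)\propto\nu(y)\exp\langle\Phi(y),u+wm_i\rangle .$$
Its score $s_{v,i}=\nabla_y\log p_v(X_i\mid m_i)$ involves no normalizing constant.

**Definition 1.** The residual at site $i$ is
$$e_{v,i}=\omega_i\,\{s_{v,i}\Phi(X_i)+\nabla\Phi(X_i)\}\otimes\bar m_i\ \in\ \mathcal K:=\mathcal H^d\otimes(\mathbb R\oplus\mathcal H).$$
We put $S_v=n^{-1/2}\sum_ie_{v,i}$ and $\widehat{\mathrm{KSD}}^2(v)=\|S_v\|^2/n$.

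This is a conditional KSD in the sense of Jitkrittum et al. (2020), with the local field as covariate. If $K=(k(X_i,X_j))_{ij}$ and $G=AKA$, then
$$\langle e_{v,i},e_{v,j}\rangle=h_{ij}\,\frac{1+G_{ij}}{(1+G_{ii})(1+G_{jj})},$$
where $h_{ij}$ is the usual KSD core at $(X_i,X_j)$ with scores $s_{v,i}$ and $s_{v,j}$. For $A=0$ we recover the ordinary KSD.

**Definition 2.** Adjoin to $\mathcal X$ a state $o$ that marks a deleted site, and write $\bar{\mathcal X}=\mathcal X\cup\{o\}$. Put $\Phi(o)=0$, and give a deleted site the residual $0$. Let $x^{(i)}$ be $x$ with $x_i$ replaced by $o$. For a function $F$ on $\bar{\mathcal X}^n$, write $F^{(i)}(x)=F(x^{(i)})$ and $\Delta_iF=F-F^{(i)}$.

The *cavity covariance* is the finite-rank operator
$$\Gamma_v=\frac1{2\sqrt n}\sum_i\big(e_{v,i}\otimes\Delta_iS_v+\Delta_iS_v\otimes e_{v,i}\big).\tag{2}$$
A function $F$ is *$L$-slow* if $\sum_i\|\Delta_iF\|\le L$ everywhere.

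Subtracting the trace of $\Gamma_v$ gives
$$\|S_v\|^2-\operatorname{tr}\Gamma_v=\frac1n\sum_{i\ne j}\langle e_{v,i},e^{(i)}_{v,j}\rangle .$$
Every summand has mean zero under (1), and for $A=0$ the sum is the familiar degenerate $U$-statistic. Slow functions include the usual order parameters, such as bounded averages, the energy per site, and Lipschitz functions of these.

## 3 Distribution of the composite KSD estimator

### 3.1 Assumptions

Throughout, $L\ge1$ is a fixed number, which may be arbitrarily large.

**Assumption 1.** The matrix $A$ is symmetric with zero diagonal, $\|A\|_{\rm op}\le L$, and $\sum_{ij}A_{ij}^2\ge n/L$.

The lower bound serves only to identify $w$; compare Ghosal and Mukherjee (2020). It can be dropped if all potentials under consideration have the same $w$, as in the independent case.

**Assumption 2.** The map $\Phi$ is $C^1$ and satisfies the following.

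1. $\|\Phi\|\,|\nabla\log\nu|+\|\nabla\Phi\|\le L$.
2. $\Phi(y)=\sum_l\gamma_l(y)h_l$, with measurable $|\gamma_l|\le1$ and $h_l\in\mathcal H$ such that $\sum_l\|h_l\|\le L$.
3. Every smooth compactly supported function is a limit of elements of $\mathcal H$ in the norm $\|f\|_\nu=\sup\{|f|(1+|\nabla\log\nu|)+|\nabla f|\}$.

On the torus, with uniform $\nu$, this holds for $k(y,z)=\sum_{l\in\mathbb Z^d}(1+|l|^2)^{-r}\cos(l^T(y-z))$ with $r>d+1$. If $\mathcal H_0$ consists of the functions with mean zero, then $\mathcal V$ contains all smooth potentials with mean zero in each argument.

On $\mathbb R^d$, with Gaussian $\nu$, it holds for $k(y,z)=\exp(-|y|^2-|z|^2-|y-z|^2)$. Indeed, the orthonormal basis functions $(2^{|a|}/a!)^{1/2}y^ae^{-2|y|^2}$ are bounded by $2^{-|a|/2}$, and their span is dense in the Schwartz space.

**Assumption 3.** The set $\Theta\subset\mathbb R^p$ is a convex body. The map $\theta\mapsto v_\theta\in\mathcal V$ is $C^2$ and injective, and its derivative is injective everywhere.

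No smallness of the potentials is required. We also do not require the data to be in global equilibrium. Let $\tau_i$ be the total variation distance between the true law of $X_i$ given $X_{-i}$ and $p_v(\cdot\mid m_i)$. We say that $X$ is *in local equilibrium for $v$* if
$$\sum_i\mathbb E\tau_i^2\le L/n.\tag{3}$$
A draw from (1) has $\tau_i=0$. By Lemma 4, condition (3) also holds for a Gibbs sampler stopped at a random time of order $n^3$, whatever its mixing time. This relaxation is adapted from the locally stationary distributions of Liu et al. (2024).

### 3.2 Distribution of $n\widehat{\mathrm{KSD}}^2(v_{\hat\theta_n})$

We abbreviate the subscript $v_\theta$ to $\theta$. Let $\hat\theta_n$ be a measurable minimizer of $\|S_\theta\|$ over $\Theta$. Define
$$J_\theta=\frac1n\sum_i\nabla_\theta e_{\theta,i},\qquad \Sigma_\theta=\Pi_\theta\Gamma_\theta\Pi_\theta,\tag{4}$$
where $\Pi_\theta$ projects orthogonally onto the complement of the range of $J_\theta:\mathbb R^p\to\mathcal K$. A hat denotes evaluation at $\hat\theta_n$.

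Let $\hat\lambda_l$ be the positive eigenvalues of $\hat\Sigma$, and let $Z_l$ be independent standard normal variables, independent of $X$. Put
$$T_n=n\widehat{\mathrm{KSD}}^2(v_{\hat\theta_n})-\operatorname{tr}\hat\Sigma,\qquad T_n^\star=\sum_l\hat\lambda_l(Z_l^2-1).\tag{5}$$
For $\alpha\in(0,1)$, let $\hat q_\alpha$ be the $(1-\alpha)$-quantile of $T_n^\star$ given $X$.

**Theorem 1 (Calibration under the null hypothesis).** *Under Assumptions 1–3 there is a constant $C$, depending only on $\alpha,L,\nu,k$ and the family $(v_\theta)$, with the following property. If $X$ is in local equilibrium for $v_{\theta_0}$ and $\operatorname{dist}(\theta_0,\partial\Theta)>n^{-1/3}$, then*
$$\big|\mathbb P(T_n>\hat q_\alpha)-\alpha\big|\le Cn^{-1/20}.$$
*More generally, every $L$-slow $\chi$ with values in $[0,1]$ satisfies*
$$\big|\mathbb E\big[\chi(X)\,(\mathbf 1\{T_n>\hat q_\alpha\}-\alpha)\big]\big|\le Cn^{-1/20}.$$

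The second bound says that the level is correct within each phase of non-negligible probability that an order parameter can single out. The weights $\hat\lambda_l$ need not converge, and $T_n$ need not have a limit law. We have not optimized the exponent.

**Theorem 2 (Power under the alternative hypothesis).** *Let Assumptions 1–3 hold, and let $X$ be in local equilibrium for some $v\in\mathcal V$ with $\rho:=\min_\theta\|v-v_\theta\|>0$.*

1. *We have $\mathbb P(T_n\le\hat q_\alpha)\le C_vn^{-1/2}$.*
2. *Suppose that the model is contained in a larger family that also satisfies Assumption 3. Then, uniformly over $v$ in that family,*
$$\mathbb P(T_n\le\hat q_\alpha)\le\frac C{n\rho^2}+\frac C{\sqrt n}.$$

*The constants do not depend on $n$, $A$ or the law of $X$.*

The separation rate $n^{-1/2}$ cannot be improved in general, since it is already optimal for independent observations.

**Remark 1.** For $A=0$, Theorem 1 corresponds to the limit $Z_1+Z_2^TZ_3+\frac12Z_3^TH^*Z_3$ for the minimum KSD estimator, in the notation of Baier et al. (2025). The factor $\frac12$ comes from Taylor's formula and is missing from their Theorem 1 as printed. Our proofs do not use that theorem.

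## 4 A bootstrap for degenerate $U$-statistics with estimated parameters and no mixing

In this section, $\mathcal X$ is any measurable space and $\mathcal K$ is any separable Hilbert space. For an $n\times n$ array $D$ with entries in $\mathcal K$, let $\|D\|_\square$ be the least number such that, for all $a\in\mathbb R^n$,
$$\sum_k\Big\|\sum_iD_{ki}a_i\Big\|^2\le\|D\|_\square^2|a|^2\quad\text{and}\quad\sum_i\Big\|\sum_kD_{ki}a_k\Big\|^2\le\|D\|_\square^2|a|^2 .$$
For scalar entries this is the operator norm.

**Definition 3.** Let $e_1,\dots,e_n:\bar{\mathcal X}^n\to\mathcal K$ be measurable, with $e_i(x)=0$ whenever $x_i=o$. Define
$$D_{ki}=\Delta_ke_i,\qquad H_{ki}=\mathbf 1\{k\ne i\}\,\Delta_k\Delta_i\sum_je_j .$$
The family is *$L$-regular* if $\max_i\|e_i\|$, $\|D\|_\square$ and $\|H\|_\square$ are at most $L$ everywhere.

Regularity is a property of the functions $e_i$ alone and does not involve the law of $X$. The next lemma gives two ways to check it.

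**Lemma 1.** *A family with $e_i(x)=0$ for $x_i=o$ is $C(L)$-regular in each of the following cases.*

*(a) Each $e_i$ is bounded by $L$ and depends on at most $L$ sites, and each site enters at most $L$ of the $e_i$.*

*(b) We have $e_i(x)=\xi_i(x_i,\sum_jA_{ij}\Phi(x_j))$. Here $A$ has zero diagonal and $\|A\|_{\rm op}\le L$, the Hilbert-valued map $\Phi$ satisfies Assumption 2.2 and $\Phi(o)=0$, and the derivatives of $\xi_i(y,\cdot)$ of orders $0,\dots,4$ are bounded by $L$.*

**Assumption 4.** The set $\Theta\subset\mathbb R^p$ is convex, and $\theta\mapsto e_{\theta,i}(x)$ is $C^2$ with second derivative bounded by $L$. For every $\theta$, the families $(e_{\theta,i})_i$ and $(\nabla_\theta e_{\theta,i})_i$ are $L$-regular. For some $\theta_0\in\Theta$,
$$\sum_i\mathbb E\big\|\mathbb E[e_{\theta_0,i}\mid X_{-i}]\big\|^2\le L/n.\tag{6}$$

Condition (6) takes the place of degeneracy, and it is the only part of the assumption that concerns the law of $X$. Define $S_\theta$, $\Gamma_\theta$, $J_\theta$, $\Pi_\theta$, $\Sigma_\theta$ and $\hat q_\alpha$ as before, now with an arbitrary estimator $\hat\theta_n\in\Theta$. The case $p=0$, with $\Pi=I$, is allowed.

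Bootstraps designed for independent data reproduce only the part $n^{-1}\sum_ie_i\otimes e_i$ of (2). The remaining part cannot be neglected.

**Proposition 1.** *Let $X\in\{-1,1\}^n$ have probabilities proportional to $\exp(\beta n\bar X^2/2)$. Put $m_i=n^{-1}\sum_{j\ne i}X_j$ and $e_i=b(m_i)(X_i-\tanh\beta m_i)$, where $b$ and its first four derivatives are bounded. With $\sigma^2=1-\bar X^2$,*
$$\frac1n\sum_ie_i^2=b(\bar X)^2\sigma^2+o_{\mathbb P}(1),\qquad \Gamma=b(\bar X)^2\sigma^2(1-\beta\sigma^2)+o_{\mathbb P}(1).$$
*For $b=1$ and $\beta<0$, calibrating $S^2$ by Efron's bootstrap or the wild bootstrap of the $e_i$ gives the limiting level $\mathbb P\big((1-\beta)\chi_1^2>\chi^2_{1,1-\alpha}\big)$. This tends to one as $\beta\to-\infty$.*

The cavity covariance supplies the right correction.

**Theorem 3.** *Let Assumption 4 hold, fix $\kappa>0$, and put $\tilde T_n=\|\hat\Pi\hat S\|^2-\operatorname{tr}\hat\Sigma$ and*
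$$\mathcal G=\big\{|\hat\theta_n-\theta_0|\le n^{-1/3},\ \ \sigma_{\min}(J_{\theta_0})\ge\kappa,\ \ \lambda_{\max}(\Sigma_{\theta_0})\ge\kappa\big\}.$$
*There is $C=C(\alpha,L,\kappa,p)$ such that every $L$-slow $\chi$ with values in $[0,1]$ satisfies*
$$\big|\mathbb E\big[\chi\,(\mathbf 1\{\tilde T_n>\hat q_\alpha\}-\alpha)\big]\big|\le Cn^{-1/20}+2\,\mathbb E[\chi\mathbf 1_{\mathcal G^c}].$$

The projection is Neyman's $C(\alpha)$ device, and it removes the need for any joint limit theorem for the estimator. At an interior minimizer of $\|S_\theta\|$ we have $\hat\Pi\hat S=\hat S$, so that $\tilde T_n=T_n$.

The proof rests on the fact that $\Gamma$ is slow. An integration by parts in a single site can therefore treat it as a constant, even though it need not concentrate. Random normalization of conditionally centred sums goes back to Comets and Janžura (1998). Our interpolation with a random covariance follows an idea used on Wiener space by Nourdin et al. (2016).

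### 4.1 Bootstrapping the KSD

The KSD residuals have the form in Lemma 1(b). Lemmas 6 and 7 imply that $\mathcal G$ has probability close to one for model (1), which yields Theorem 1. The test is carried out as follows.

**Algorithm 1: A composite KSD test for one random field**

*Input:* the data $X$, the matrix $A$, the family $(v_\theta)$, the kernel $k$ and the level $\alpha$.

1. Compute $\hat\theta_n$, the residuals $\hat e_i$ and $\hat J$.
2. For each $i$, delete site $i$ and recompute $S_\theta$ at the same $\hat\theta_n$.
3. Form $\hat\Sigma$ by (2) and (4), and compute its eigenvalues.
4. Obtain $\hat q_\alpha$ from (5), for example by simulating the $Z_l$.

*Decision:* reject $H_0^C$ if $T_n>\hat q_\alpha$.

The parameter is fitted once. Step 3 needs only the Gram matrix of $2n+p$ vectors, whose entries are finite sums of kernel and score evaluations.

## 5 Examples

### 5.1 Rotors on graphs and spin glasses

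On the circle, take $u_\theta(y)=\theta_1\cos y+\theta_2\sin y$ and $w_\theta(y,z)=\theta_3\cos(y-z)$, with $\Theta$ an arbitrarily large cube. Theorems 1 and 2 apply to the adjacency matrix of every graph with degrees between $1$ and $L$. This includes lattices at criticality, trees and expanders.

They also apply to independent couplings $A_{ij}=\pm n^{-1/2}$, for which $\|A\|_{\rm op}\le3$ with probability tending to one. The model is then the rotor version of the Sherrington–Kirkpatrick spin glass, at any temperature. In all these cases the test is consistent against every smooth centred pair of potentials outside the family.

### 5.2 Ising spins

For $X_i\in\{-1,1\}$, put $m_i=\sum_jA_{ij}X_j$ and
$$e_{\theta,i}=\{X_i-\tanh(\theta_1+\theta_2m_i)\}\,k(m_i,\cdot),$$
with the damped Gaussian kernel from Section 3.1 and bounded $\Theta$. By Lemma 1(b), Assumption 4 holds for every Ising model with $\|A\|_{\rm op}\le L$, so Theorem 3 applies. For discrete spins we do not bound $\mathbb P(\mathcal G^c)$, which has to be examined model by model.

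### 5.3 The role of the operator norm

Bounded Euclidean row norms would not suffice for the Gaussian approximation. Take independent uniform signs, $A_{ij}=n^{-1/2}$ for $i\neq j$, and $e_i=X_i\sin m_i$. With $z=\sqrt n\bar X$, Taylor's formula gives
$$S=z\sin z-\cos z+o_{\mathbb P}(1),\qquad\Gamma=(2\sin z+z\cos z)\sin z+o_{\mathbb P}(1).$$
The limit of $\Gamma$ is negative with positive probability, so it is not a variance. The entries of this $A$ have the same absolute values as the spin glass couplings in Section 5.1. No condition on the $|A_{ij}|$ alone can distinguish the two cases.

## Appendix A: Proofs

Constants $C,c>0$ never depend on $n$, $A$ or the law of $X$. "Slow" and "regular" mean $C$-slow and $C$-regular. Slowness of operators refers to the Hilbert–Schmidt norm, and $\|\cdot\|_1$ is the trace norm. We write $B=B_+-B_-$ for the decomposition of a self-adjoint operator into its positive and negative parts.

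We use two standard facts about self-adjoint Hilbert–Schmidt operators. First, $\|\varphi(B)-\varphi(B')\|_{\rm HS}\le\operatorname{Lip}(\varphi)\|B-B'\|_{\rm HS}$. Second, the ordered eigenvalues of positive operators $B,B'$ are within $\ell^2$-distance $\|B-B'\|_{\rm HS}$ (Hoffman–Wielandt).

The proof of Lemma 1 is self-contained, and that of Theorem 3 uses only Lemmas 2 and 3.

### A.1 Technical results

**Lemma 2.** *If $(e_i)$ is $L$-regular, then $\sum_i\|\Delta_iS\|^2\le L^2$ and $\|\Gamma\|_1\le L^2$. Moreover, $n^{-1}\sum_ie_i$ is $L$-slow, and $\Gamma$ and $\operatorname{tr}\Gamma$ are $3L^2$-slow.*

*Proof.* Put $z_k=\sqrt n\,\Delta_kS=\sum_iD_{ki}$. The definition of $\|D\|_\square$ with $a=(1,\dots,1)$ gives $\sum_k\|z_k\|^2\le L^2n$. The first three claims follow by Cauchy–Schwarz.

For all $k$ and $i$, including $k=i$,
$$\Delta_k(e_i\otimes z_i)=D_{ki}\otimes z_i+e_i\otimes H_{ki}-D_{ki}\otimes H_{ki}.\tag{7}$$
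We have
$$\sum_k\Big\|\sum_iD_{ki}\otimes z_i\Big\|_{\rm HS}^2\le L^4n,\qquad\sum_k\Big(\sum_i\langle D_{ki},z_i\rangle\Big)^2\le L^4n.$$
The first bound follows by expanding the $z_i$ in an orthonormal basis. The second is the adjoint form of the second inequality defining $\|D\|_\square$. The same bounds hold with $(H,e)$ in place of $(D,z)$. Finally, $\sum_{ki}\|D_{ki}\|^2$ and $\sum_{ki}\|H_{ki}\|^2$ are at most $L^2n$.

By Cauchy–Schwarz, each term in (7) therefore contributes at most $L^2$ to $\sum_k\|\Delta_k\Gamma\|_{\rm HS}$ and to $\sum_k|\Delta_k\operatorname{tr}\Gamma|$. ∎

**Lemma 3 (Integration by parts).** *Let $(e_i)$ be $L$-regular and satisfy (6).*

*(i) $\mathbb E\|S\|^2\le C$.*

*(ii) Let $\psi:\mathcal K\times\bar{\mathcal X}^n\to\mathcal K$ be $C^2$ in its first argument, with self-adjoint derivative $\psi'$. Suppose that $\|\psi''\|\le B$, $\|\psi(y,x)\|\le B(1+\|y\|)$, and*
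$$\|\psi(y,x)-\psi(y,x^{(i)})\|\le(1+\|y\|)\ell_i(x)\quad\text{with}\quad\sum_i\ell_i\le B.$$
*Then $\big|\mathbb E\langle S,\psi(S,X)\rangle-\mathbb E\operatorname{tr}(\Gamma\psi'(S,X))\big|\le CBn^{-1/2}$.*

*(iii) $\mathbb E\|\Gamma_-\|_{\rm HS}^2\le Cn^{-1/2}$.*

*Proof.* Put $\zeta=n^{-1/2}\sum_i\|\mathbb E[e_i\mid X_{-i}]\|$, so that $\mathbb E\zeta^2\le L/n$. Note that $S^{(i)}$ is a function of $X_{-i}$ and that $\|S^{(i)}\|\le\|S\|+L$.

(i) The identity $\|S\|^2=\operatorname{tr}\Gamma+n^{-1/2}\sum_i\langle e_i,S^{(i)}\rangle$ gives $\mathbb E\|S\|^2\le L^2+\mathbb E[\zeta(\|S\|+L)]$. The claim follows by Cauchy–Schwarz.

(ii) Conditioning on $X_{-i}$ and using (i),
$$\Big|n^{-1/2}\sum_i\mathbb E\langle e_i,\psi(S^{(i)},X^{(i)})\rangle\Big|\le B\,\mathbb E[\zeta(1+L+\|S\|)]\le CBn^{-1/2}.$$
By Taylor's formula, $\psi(S,X)-\psi(S^{(i)},X^{(i)})=\psi'(S,X)\Delta_iS+r_i$, where
$$\|r_i\|\le B\|\Delta_iS\|^2+(1+L+\|S\|)\ell_i.$$
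Hence $\mathbb E\sum_i\|r_i\|\le CB$. Take inner products with $n^{-1/2}e_i$ and sum over $i$.

(iii) By Lemma 2, part (ii) applies to $\psi(y,x)=\Gamma_-(x)y$. Thus
$$0\le\mathbb E\langle S,\Gamma_-S\rangle\le-\mathbb E\|\Gamma_-\|_{\rm HS}^2+Cn^{-1/2}.\qquad∎$$

For the rest of this subsection, Assumptions 1 and 2 hold and $\|v\|\le R$. Constants depend on $v$ only through $R$. We have
$$\sum_i\|m_i\|^2\le L^4n,\qquad p_v(\cdot\mid m)\ge c(r)\,\nu\quad\text{for }\|m\|\le r.\tag{8}$$

**Lemma 4.** *Start the random-scan Gibbs sampler for $p_v$ from $\nu^{\otimes n}$, and stop it at an independent uniform time in $\{0,\dots,T-1\}$. If $T\ge Cn^3$, its output satisfies (3).*

*Proof.* Let $P_i$ resample site $i$, and let $\mu_t$ be the law at time $t$. The functional $I_i(\mu)=\mathrm{KL}(\mu\|\mu P_i)$ is convex. By the chain rule and convexity,
$$\mathrm{KL}(\mu_{t+1}\|p_v)\le\mathrm{KL}(\mu_t\|p_v)-n^{-1}\sum_iI_i(\mu_t).$$
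By (8), the exponent in (1) is bounded in absolute value by $Cn$, so $\mathrm{KL}(\mu_0\|p_v)\le Cn$. The time average $\bar\mu$ therefore satisfies $\sum_iI_i(\bar\mu)\le Cn^2/T$. Pinsker's inequality gives $\mathbb E\tau_i^2\le I_i(\bar\mu)$. ∎

From now on, $X$ is in local equilibrium for $v$, and $\mathbb E_i$ integrates $x_i$ against $p_v(\cdot\mid m_i)$.

A polynomial of degree at most two in $m$ with bounded coefficients, divided by $1+\|m\|^2$, has bounded derivatives of all orders. By Lemma 1(b), such functions define regular families. This covers the residuals and their derivatives in $\theta$. Integration by parts gives $\mathbb E_ie_{v,i}=0$, so (3) implies (6) with a larger constant. In particular, $\mathbb E\|S_v\|^2\le C$.

**Lemma 5.** *Let $\chi$ be bounded and slow, and let $\|F_i\|\le C\sqrt n$ on $\mathcal X^n$, where $\chi$ and the $F_i$ take values in the same Euclidean space. Then*
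$$\Big|\frac1n\sum_i\mathbb E\langle\chi,F_i-\mathbb E_iF_i\rangle\Big|\le Cn^{-1/2}.$$

*Proof.* Replacing $\chi$ by $\chi^{(i)}$ in the $i$-th term costs $Cn^{-1/2}$ in total. After this replacement, conditioning on $X_{-i}$ bounds the $i$-th expectation by $C\sqrt n\,\mathbb E\tau_i$. By (3), $\sum_i\mathbb E\tau_i\le\sqrt L$. ∎

For $\delta=(\dot u,\dot w)\in\mathcal V$, define $\Lambda(y):\mathbb R\oplus\mathcal H\to\mathbb R^d$ by $\Lambda(y)(t,m)=\langle\nabla\Phi(y),t\dot u+\dot wm\rangle$. It is bounded and continuous in $y$. Put
$$M_n(\delta)=\frac1n\sum_i\omega_i\,\{(\Lambda(X_i)\bar m_i)\,\Phi(X_i)\}\otimes\bar m_i .$$
The map $M_n$ is linear with norm at most $C$, and
$$S_{v'}-S_v=\sqrt n\,M_n(v'-v).\tag{9}$$

**Lemma 6 (Identification).** *For every compact $\mathcal D\subset\mathcal V\setminus\{0\}$ there is $\kappa>0$ such that*
$$\mathbb P\Big(\min_{\delta\in\mathcal D}\|M_n(\delta)\|<\kappa\Big)\le Cn^{-1/2}.$$

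*Proof.* Since $\|M_n\|\le C$, a finite covering reduces the claim to a single $\delta\ne0$.

If $\dot w\ne0$, choose $y_0$ and a coordinate $a$ such that $g=\partial_a\dot w(y_0,\cdot)\ne0$. This is possible, and $g$ is non-constant, because $\mathcal H_0$ contains no non-zero constant. If $\dot w=0$, choose them such that $\partial_a\dot u(y_0)\ne0$, and put $g=0$. The $a$-th coordinate of $\Lambda(y_0)\bar m_i$ is
$$Y_i=\partial_a\dot u(y_0)+\sum_jA_{ij}g(X_j).$$
Put $t_i=\tanh Y_i$ and $W=n^{-1}\sum_it_i^2$. By Lemmas 1 and 2, $W$ is slow.

*Step 1: there is $\eta>0$ with $\mathbb P(W\le\eta)\le Cn^{-1/2}$.* This is trivial if $\dot w=0$. Otherwise put
$$F_j=\{g(X_j)-\mathbb E_jg(X_j)\}\sum_iA_{ij}t_i.$$
Then $|F_j|\le C\sqrt n$, and the operator norm bound gives $n^{-1}\sum_jF_j\le C\sqrt W$.

As a function of $g(X_j)$, the term $A_{ij}t_i$ has derivative $A_{ij}^2\operatorname{sech}^2Y_i$. This derivative changes by at most a constant factor as $X_j$ varies, because $\log\operatorname{sech}^2$ is Lipschitz. Hence
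$$\mathbb E_jF_j\ge c\operatorname{Var}_j(g(X_j))\sum_iA_{ij}^2(1-t_i^2).$$
By (8), the columns with $\|m_j\|^2>2L^7$ contribute at most $n/(2L)$ to $\sum_{ij}A_{ij}^2$. For the other columns the variance is at least $c$. Assumption 1 now yields
$$\frac1n\sum_j\mathbb E_jF_j\ge c\Big(\frac1{2L}-L^2W\Big).$$
For small $\eta$, it follows that $n^{-1}\sum_j(\mathbb E_jF_j-F_j)\ge c$ on $\{W\le2\eta\}$. Lemma 5 with $\chi=\min\{1,(2-W/\eta)_+\}$ gives $\mathbb E\chi\le Cn^{-1/2}$.

*Step 2: the score difference is large at the data.* Fix a smooth compactly supported $\varphi\ge0$ with $\varphi(y_0)>0$. Put
$$F_i'=\omega_i\varphi(X_i)|\Lambda(X_i)\bar m_i|^2,\qquad W'=\frac1n\sum_iF_i'.$$
The family $(F_i')$ is regular, so $W'$ is slow.

On $\{W\ge\eta/2\}$, at least $\eta n/8$ sites satisfy both $Y_i^2\ge\eta/4$ and $\|m_i\|^2\le8L^4/\eta$. For these sites, $|\Lambda(y)\bar m_i|\ge c$ on a fixed neighbourhood of $y_0$. By (8), there is $c_1>0$ with $n^{-1}\sum_i\mathbb E_iF_i'\ge3c_1$ on $\{W\ge\eta/2\}$.

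Apply Lemma 5 to a $[0,1]$-valued Lipschitz function of $(W,W')$ that equals one on $\{W\ge\eta,\,W'\le c_1\}$ and vanishes outside $\{W\ge\eta/2,\,W'\le2c_1\}$. Together with Step 1, this gives $\mathbb P(W'\le c_1)\le Cn^{-1/2}$.

*Step 3: the kernel detects it.* By Assumption 2.3, $\varphi\Lambda$ can be approximated uniformly, to any accuracy $\varepsilon$, by a finite sum $f=\sum_lf_l\otimes z_l$ with $f_l\in\mathcal H^d$ and $z_l\in\mathbb R\oplus\mathcal H$. Since $\omega_i\|\bar m_i\|^2=1$, we have $|\langle f,M_n(\delta)\rangle-W'|\le C\varepsilon$. For small fixed $\varepsilon$, it follows that $\|M_n(\delta)\|\ge c_1/(2\|f\|)$ on $\{W'>c_1\}$. ∎

**Lemma 7 (Non-degeneracy).** *There is $\kappa>0$ such that, with probability at least $1-Cn^{-1/2}$, we have $\lambda_{\max}(\Pi\Gamma_v\Pi)\ge\kappa$ for every orthogonal projection $\Pi$ of corank at most $p$.*

*Proof.* We use rapidly oscillating test functions, for which the contribution of the dependence is small.

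Fix non-zero smooth bumps $\varphi_0,\dots,\varphi_p$ with disjoint compact supports, and an integer $N$. Choose $f_a\in\mathcal H$ within $1/N$ of $\varphi_a(y)\sin(Ny_1)/N$ in the norm $\|\cdot\|_\nu$. Let $\tilde f_a=(f_a,0,\dots,0)\otimes(1,0)\in\mathcal K$, and define $\mathbf e_i\in\mathbb R^{p+1}$ by
$$\mathbf e_{i,a}=\langle\tilde f_a,e_{v,i}\rangle=\omega_i\{\partial_1f_a(X_i)+(s_{v,i})_1f_a(X_i)\}=\omega_i\varphi_a(X_i)\cos(NX_{i,1})+O(1/N).$$
Write $\mathbf e_i=\xi(X_i,m_i)$. The derivatives of $\xi$ in $m$ are bounded uniformly in $N$. The slow matrix $\Gamma'=(\langle\tilde f_a,\Gamma_v\tilde f_b\rangle)_{ab}$ is the symmetric part of
$$\frac1n\sum_i\big(\mathbf e_i\mathbf e_i^T+\mathbf e_iR_i^T\big),\qquad R_i=\sum_{j\ne i}\Delta_i\mathbf e_j,\qquad|R_i|\le C\sqrt n.$$

For the first term, at least half of the sites have $\|m_i\|^2\le2L^4$. By (8) and the disjointness of the supports, there is $c_0>0$ such that $n^{-1}\sum_i\mathbb E_i[\mathbf e_i\mathbf e_i^T]\succeq2c_0I$ for all large $N$.

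For the second term, let $\partial R_i$ be the derivative of $R_i$ in the first coordinate of $x_i$, and let $\mathbf f=(f_a)_a$. Integration by parts gives
$$\mathbb E_i\big[\mathbf e_iR_i^T+\omega_i\mathbf f(X_i)(\partial R_i)^T\big]=0,\qquad\partial R_i=\Big(\sum_jA_{ji}\,\partial_m\xi(X_j,m_j)\Big)\partial_1\Phi(X_i).\tag{10}$$
The $\partial_m\xi(X_j,m_j)$ are bounded elements of the Hilbert space $\mathcal H^{p+1}$. Therefore $\sum_i|\partial R_i|^2\le Cn$, uniformly in $N$, while $|\mathbf f|\le C/N$.

The matrix $\Omega=(c_0I-\Gamma')_+$ is bounded and slow. Apply Lemma 5 with $\chi=\Omega$, once to $\mathbf e_i\mathbf e_i^T$ and once to the bracket in (10). This yields
$$\mathbb E\operatorname{tr}(\Omega\Gamma')\ge(2c_0-C/N)\,\mathbb E\operatorname{tr}\Omega-Cn^{-1/2}.$$
Fix $N$ so large that $C/N\le c_0$. Since $\operatorname{tr}(\Omega\Gamma')=c_0\operatorname{tr}\Omega-\|\Omega\|_{\rm HS}^2$, we obtain $\mathbb E\|\Omega\|_{\rm HS}^2\le Cn^{-1/2}$. Thus $\Gamma'\succeq(c_0/2)I$ with probability at least $1-Cn^{-1/2}$.

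On this event, choose a unit vector $b\in\mathbb R^{p+1}$ such that $f=\sum_ab_a\tilde f_a$ satisfies $\Pi f=f$. Then $\langle f,\Pi\Gamma_v\Pi f\rangle\ge c_0/2$ and $\|f\|^2\le\sum_a\|f_a\|^2$, which proves the claim. ∎

### A.2 Proof of Theorem 1

Assumption 4 was verified before Lemma 5. Let $\mathcal D$ consist of all secants $(v_\theta-v_{\theta'})/|\theta-\theta'|$ and all derivatives $(\nabla v_\theta)a$ with $|a|=1$. By Assumption 3, $\mathcal D$ is compact and does not contain $0$.

By Lemma 6 and (9), with probability at least $1-Cn^{-1/2}$,
$$\sigma_{\min}(J_{\theta_0})\ge\kappa\qquad\text{and}\qquad\kappa\sqrt n\,|\hat\theta_n-\theta_0|\le\|\hat S-S_{\theta_0}\|\le2\|S_{\theta_0}\|.$$
Lemma 3(i) and Lemma 7 now give $\mathbb P(\mathcal G^c)\le Cn^{-1/3}$, after decreasing $\kappa$ if necessary. On $\mathcal G$ the minimizer $\hat\theta_n$ is interior, so $\hat J^*\hat S=0$ and $T_n=\tilde T_n$. The claim follows from Theorem 3. ∎

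### A.3 Proof of Theorem 2

By Lemma 2, $\|\hat\Sigma\|_1\le C$ for every configuration. Since $T_n^\star$ has mean zero and bounded variance, also $|\hat q_\alpha|\le C$. Acceptance therefore implies $\|\hat S\|\le C$, and by (9),
$$\sqrt n\,\|M_n(v_{\hat\theta_n}-v)\|\le C+\|S_v\|.$$
For part 1, apply Lemma 6 to $\mathcal D=\{v_\theta-v:\theta\in\Theta\}$. For part 2, apply it to the secants and derivatives of the larger family.

In both cases the left side is at least $c\sqrt n\rho$ with probability at least $1-Cn^{-1/2}$. Since $\mathbb E(C+\|S_v\|)^2$ is bounded, Markov's inequality completes the proof. ∎

### A.4 Proof of Lemma 1

Three properties of $\|\cdot\|_\square$ follow from its definition:

- It is invariant under transposition.
- Multiplying by a scalar matrix $B$ on either side increases it by a factor of at most $\|B\|_{\rm op}$.
- If $\|D_{ki}\|\le B_{ki}$ for all entries, then $\|D\|_\square\le\|B\|_{\rm op}$.

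In case (a), both arrays have bounded entries and a bounded number of non-zero entries in each row and column. The third property gives the claim.

In case (b), let $B=(A_{ij}^2)_{ij}$. Its row and column sums are at most $L^2$, so $\|B\|_{\rm op}\le L^2$. Put
$$a_{jk}=A_{jk}\Phi(x_k),\qquad F_j(a)=\xi_j(x_j,m_j-a),\qquad G_l=\operatorname{diag}(\gamma_l(x_k))_k,$$
with $\gamma_l(o)=0$.

*First differences.* We have $D_{jj}=e_j$, and for $k\ne j$,
$$D_{kj}=F_j(0)-F_j(a_{jk})=-F_j'(0)a_{jk}+O(B_{jk}).$$
The linear part is the array $-\sum_lG_lA^T\operatorname{diag}(F_j'(0)h_l)_j$, whose norm is at most $C\sum_l\|h_l\|$. Hence $\|D\|_\square\le C$.

*Second differences.* Let $\Psi_j(a,b)=F_j(a+b)-F_j(a)-F_j(b)+F_j(0)$. Since $a_{jj}=0$, we have for $k\ne i$
$$H_{ki}=D_{ki}+D_{ik}+H'_{ki},\qquad H'_{ki}=\sum_j\Psi_j(a_{ji},a_{jk}).$$
The diagonal entries of $D$ and $H'$ are bounded, so it suffices to bound $\|H'\|_\square$.

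Start from $\Psi_j(a,b)=\int_0^1\!\int_0^1F_j''(sa+tb)[a,b]\,ds\,dt$. The bound on the fourth derivative gives
$$F_j''(sa+tb)=F_j''(sa)+F_j''(tb)-F_j''(0)+O(\|a\|\|b\|).$$
Consequently,
$$\Psi_j(a,b)=F_j''(0)[a,b]+N_j(a)b+N_j(b)a+O(\|a\|^2\|b\|^2),$$
where $N_j(a)=F_j'(a)-F_j'(0)-F_j''(0)[a,\cdot]$ has norm $O(\|a\|^2)$. The four terms contribute to $H'$ as follows.

1. The first gives $\sum_{l,l'}G_lA^T\operatorname{diag}(F_j''(0)[h_{l'},h_l])_j\,AG_{l'}$.
2. The second gives $\sum_lG_lA^TC_l$, where $(C_l)_{ji}=N_j(a_{ji})h_l$ has norm at most $C\|h_l\|B_{ji}$.
3. The third gives the transpose of the second.
4. The fourth is dominated entrywise by $CB^TB$.

Each has bounded norm by the three properties and the summability of $\|h_l\|$. ∎

### A.5 Proof of Theorem 3

We may assume that $n$ is large. Put $\eta=n^{-1/20}$ and $\varepsilon=\eta^2$. Quantities without a hat are evaluated at $\theta_0$.

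*Step 1: the ingredients of the test are slow.* Let $P=I-\varphi(JJ^*)$ with $\varphi(t)=\min(1,4t/\kappa^2)$. This is a self-adjoint contraction, $I-P^2$ has rank at most $p$, and $P=\Pi$ whenever $\sigma_{\min}(J)\ge\kappa/2$.

Redefine $\Sigma=P\Gamma P$, which changes nothing on $\mathcal G$. By Lemma 2, $J$ and $\Gamma$ are bounded and slow. Hence $P$, $\Sigma$, $\Sigma_+$ and
$$\operatorname{tr}\Sigma=\operatorname{tr}\Gamma-\operatorname{tr}((I-P^2)\Gamma)$$
are slow as well.

Put $T=\|PS\|^2-\operatorname{tr}\Sigma$. Let $T^\star$ be the variable in (5) built from $\Sigma$, and let $F_\Sigma^{-1}$ be its quantile function. Define
$$q_-=\frac1\eta\int_{1-\alpha-\eta}^{1-\alpha}F_\Sigma^{-1},\qquad q_+=\frac1\eta\int_{1-\alpha}^{1-\alpha+\eta}F_\Sigma^{-1}.$$
Both are bounded, by Chebyshev's inequality. Coupling through the same $Z_l$ and using Hoffman–Wielandt gives
$$\|F_\Sigma^{-1}-F_{\Sigma'}^{-1}\|_{L^2(0,1)}\le\sqrt2\,\|\Sigma-\Sigma'\|_{\rm HS}.$$
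So $q_\pm$ are $C\eta^{-1/2}$-Lipschitz in $\Sigma$, and therefore $C\eta^{-1/2}$-slow.

*Step 2: a smooth comparison.* Let $f$ be smooth and non-decreasing, with $f=0$ on $(-\infty,0]$, $f=1$ on $[\varepsilon,\infty)$, and $|f^{(j)}|\le C\varepsilon^{-j}$ for $j\le3$. We claim that for $q\in\{q_--2\varepsilon,\ q_++\varepsilon\}$,
$$\big|\mathbb E[\chi f(T-q)]-\mathbb E[\chi f(T^\star-q)]\big|\le C\eta.\tag{11}$$

For a positive trace-class operator $V$, let $Y\sim\mathcal N(y,V)$ and put
$$U(y,b,V)=\mathbb E_Yf(\|Y\|^2-\operatorname{tr}V-b).$$
We omit the argument of $f$ below. Differentiation gives
$$\nabla U=2\,\mathbb E_Y[f'Y],\qquad\nabla^2U=\mathbb E_Y[2f'I+4f''\,Y\otimes Y],\qquad\partial_bU=-\mathbb E_Yf'.$$
By the Gaussian interpolation formula, the derivative along a segment of covariances with direction $V'$ is
$$\partial_VU[V']=\tfrac12\operatorname{tr}(V'\nabla^2U)-\operatorname{tr}V'\,\mathbb E_Yf'=2\,\mathbb E_Y[f''\langle Y,V'Y\rangle].$$
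The trace terms cancel, which is why Hilbert–Schmidt slowness of $\Sigma_+$ suffices.

We work on the convex set where $|b|$ and $\operatorname{tr}V$ are at most $C$. There the derivatives of $f$ vanish unless $\|Y\|\le C$. Hence
$$\|\nabla^jU\|\le C\varepsilon^{-j}\ \ (j\le3),\qquad\|\partial_b\nabla U\|\le C\varepsilon^{-2},\qquad\|\partial_V\nabla U[V']\|\le C\varepsilon^{-3}\|V'\|_{\rm op}.$$

For $t\in[0,1]$, set $b_t=q+t\operatorname{tr}\Sigma$ and $V_t=(1-t)\Sigma_+$, and define
$$\mathcal I(t)=\mathbb E\big[\chi\,U(\sqrt t\,PS,b_t,V_t)\big].$$
The left side of (11) is $|\mathcal I(1)-\mathcal I(0)|$. For $0<t<1$,
$$\mathcal I'(t)=\mathbb E\Big[\chi\Big\{\frac{\langle PS,\nabla U\rangle}{2\sqrt t}-f'\operatorname{tr}\Sigma-2f''\langle Y,\Sigma_+Y\rangle\Big\}\Big].$$

By Step 1 and the derivative bounds, the function $\psi(y,x)=\chi P\,\nabla U(\sqrt t\,Py,b_t,V_t)$ satisfies the conditions of Lemma 3(ii) with $B=C\varepsilon^{-3}$. Its derivative is $\sqrt t\,\chi P\,\nabla^2U\,P$. Up to an error of $C\varepsilon^{-3}(tn)^{-1/2}$, the first term of $\mathcal I'(t)$ therefore equals
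$$\tfrac12\mathbb E[\chi\operatorname{tr}(\Sigma\nabla^2U)]=\mathbb E\big[\chi\{f'\operatorname{tr}\Sigma+2f''\langle Y,\Sigma Y\rangle\}\big].$$
After cancellation, only $-2\,\mathbb E[\chi f''\langle Y,\Sigma_-Y\rangle]$ remains. Since $\|\Sigma_-\|_{\rm op}\le\|\Gamma_-\|_{\rm op}$, Lemma 3(iii) bounds this term by $C\varepsilon^{-2}n^{-1/4}$. Integrating over $t$ gives
$$|\mathcal I(1)-\mathcal I(0)|\le C(\varepsilon^{-3}n^{-1/2}+\varepsilon^{-2}n^{-1/4})\le C\eta,$$
which is (11).

*Step 3: the estimated parameter.* Let $r=n^{-1/3}$ and $\mathcal G'=\mathcal G\cap\{\|S\|\le n^{1/40}\}$. By Lemma 3(i), $\mathbb P(\mathcal G\setminus\mathcal G')\le C\eta$.

On $\mathcal G'$ we have $\|\hat J-J\|\le Cr$, and hence $\|\hat\Pi-P\|_{\rm op}\le Cr$. Differentiating (2) in $\theta$ and applying the first bound of Lemma 2 to both regular families gives $\|\hat\Gamma-\Gamma\|_1\le Cr$. Therefore $\|\hat\Sigma-\Sigma\|_1\le Cr$.

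Taylor's formula at $\hat\theta_n$ and the identity $\hat\Pi\hat J=0$ give
$$\|\hat\Pi\hat S-PS\|\le C(r\|S\|+\sqrt n\,r^2).$$
On $\mathcal G'$, it follows that
$$|\tilde T_n-T|\le Cn^{1/40-1/6}<\varepsilon/2.$$
By Step 1, replacing $\Sigma$ by $\hat\Sigma$ moves $q_\pm$ by at most $C\eta^{-1/2}r<\varepsilon/2$. Thus $q_--\varepsilon/2\le\hat q_\alpha\le q_++\varepsilon/2$, and on $\mathcal G'$,
$$f(T-q_+-\varepsilon)\ \le\ \mathbf 1\{\tilde T_n>\hat q_\alpha\}\ \le\ f(T-q_-+2\varepsilon).\tag{12}$$

*Step 4: conclusion.* On $\mathcal G$, the variable $T^\star$ has an independent summand $\lambda Z_1^2$ with $\lambda\ge\kappa$. Given $X$, its law is therefore continuous, and it puts mass at most $C\sqrt\varepsilon=C\eta$ on any interval of length $2\varepsilon$.

By the definition of $q_\pm$, the conditional expectations of $f(T^\star-q_+-\varepsilon)$ and $f(T^\star-q_-+2\varepsilon)$ are both within $C\eta$ of $\alpha$ on $\mathcal G$. Multiply (12) by $\chi$, take expectations and apply (11). The event $\mathcal G^c$ enters once through (12) and once through these conditional expectations, which gives the stated bound. ∎

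## Appendix B: Inconsistency of bootstraps designed for independent data

We prove Proposition 1. The residuals are conditionally centred, and they are regular by Lemma 1(b). Lemma 3(i) with $b=1$ gives $\bar X-\tanh\beta\bar X=o_{\mathbb P}(1)$. Since $m_i=\bar X+O(1/n)$,
$$\frac1n\sum_ie_i^2=b(\bar X)^2\sigma^2+o_{\mathbb P}(1),\qquad\frac1n\sum_ie_iX_i=b(\bar X)\sigma^2+o_{\mathbb P}(1).$$
Deleting site $i$ lowers every other local field by $X_i/n$. Taylor's formula therefore gives, uniformly in $i$,
$$\sqrt n\,\Delta_iS=e_i-\beta\,b(\bar X)\sigma^2X_i+o_{\mathbb P}(1).$$
Inserting this in (2) yields the formula for $\Gamma$.

For $\beta<0$, the only solution of $m=\tanh\beta m$ is zero, so $\sigma^2\to1$. With $b=1$ we get $\Gamma\to1-\beta$, and Theorem 3 shows that $S^2$ converges in law to $(1-\beta)\chi_1^2$.

On the other hand, the $e_i$ are bounded, their average tends to $0$, and their average square tends to $1$. By the Lindeberg theorem, both the centred Efron bootstrap and the wild bootstrap of $S$ converge conditionally, in probability, to $\mathcal N(0,1)$. Their critical values for $S^2$ thus converge to $\chi^2_{1,1-\alpha}$, which gives the stated level. ∎
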